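# Posted Menus Match Optimal Mechanisms in Mobile Edge Computing: A Square-Root Law for the Required Speed-Up

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge operator can post prices and let wireless devices (WDs) decide independently whether to offload. Alternatively, it can collect reports from all WDs and control admission, routing and scheduling centrally. We determine how much computing speed this central control is worth. The WDs have independent private types and linear delay costs, programs are cached before types are learned, and each server has $k$ cores and allows preemption. We prove that every Bayesian incentive compatible mechanism, even one that sees all future arrivals, is reproduced in equilibrium by a posted menu on servers that are $\min\{3,\,1+160/\sqrt k\}$ times as fast. Each menu option has a fixed price and a fixed service lottery. Every type keeps its service probabilities, expected delay and expected payment, so the operator keeps its entire profit. The speed-up does not depend on the priors, the range of workloads, the arrival pattern or the number of servers. Its order is optimal: below $1+1/(e\sqrt k)$, there are instances where a mechanism is profitable and no posted menu is. For single-core servers, the exact threshold is $3/2$ when all tasks arrive together, and $2$ for mechanisms whose expected admitted load never exceeds capacity. The main tool is a non-asymptotic square-root staffing theorem for independent tasks with arbitrary known sizes and arbitrary time-varying arrivals.

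**Index Terms**—Mobile edge computing, service caching and pricing, mechanism design, resource augmentation, square-root staffing.

## I. Introduction

In mobile edge computing (MEC), a base station (BS) caches service programs and sells computation to nearby wireless devices (WDs). The BS does not know how much each WD values the service, and every admitted task slows down the others. Yan, Bi, Duan and Zhang [1] modeled this situation as a two-stage game of incomplete information. The BS first chooses a cache and posts prices. Each WD then decides whether to offload without observing the other WDs. They asked which pricing and caching strategy maximizes the expected profit, and studied it among prices per CPU cycle, with the CPU divided equally among the offloaded tasks.

An operator could do much more. It could ask all WDs for reports, reject some tasks because others are present, route around busy servers, and plan the schedule with future arrivals in view. Posted prices give up this coordination. The first key question is therefore: *Can independent offloading decisions earn the profit of the best centralized mechanism?*

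On the same hardware they cannot, and they cannot even guarantee a fraction of it. Profit is revenue minus the cost of acquiring programs, so a small loss of revenue can erase all of it. We therefore measure the gap in hardware, which gives the second key question: *How much faster must the servers be for posted prices to lose nothing?*

Our main contributions are as follows. Throughout, types are independent, delay costs are linear, caching precedes the reports, and preemption is allowed.

- *A square-root law for the value of central control.* With $k$ cores per BS, the required speed-up is $1+\Theta(1/\sqrt k)$, and it never exceeds $3$. At this speed a posted menu reproduces any given mechanism, type by type. The result covers several BSs, multi-dimensional private information, non-identical priors and arbitrary arrival times.
- *Exact thresholds for single-core servers.* The threshold is $3/2$ when all tasks arrive together. It is $2$ for mechanisms whose expected admitted load never exceeds capacity.
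- *A square-root staffing theorem.* Suppose that independent tasks of known sizes have a time-varying offered load of at most $k$. We give an online rule that uses $O(\sqrt k)$ spare cores and delays every task, in expectation, by an $O(1/\sqrt k)$ fraction of its own size.
- *Per-program prices in the model of [1].* For regular valuations, one price per program and shortest-task-first scheduling match every mechanism at speed $3/2$. With the fixed equal division of the CPU used in [1], no constant speed-up suffices.

The general menus use lotteries and may hold back finished results. We show that the desired behavior is an equilibrium, but prove uniqueness only among symmetric equilibria in the model of [1]. The constant $160$ is not optimized. For one core and unrestricted mechanisms, we only locate the threshold in $[2,3]$.

Section II describes the model, and Section III formulates the game and states the main results. Section IV reduces the equilibrium analysis to scheduling. Sections V and VI construct the scheduling rules. Section VII returns to the model of [1], and Section VIII concludes. The lower bounds are proved in the appendices.

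### A. Related Work

Later work on MEC pricing has considered several edge nodes [2] and changing program popularity [3], again optimizing within a chosen pricing format. Incentive compatible pricing of queues was studied by Mendelson and Whang [4]. Deliberately holding back finished work is the strategic delay of Afèche [5].

The closest guarantees for simple pricing are approximations. Bergquist and Elmachtoub [6] showed that, in an $M/M/C$ queue, a static price with an occupancy cutoff obtains a constant fraction of the optimal dynamic objective. Chawla et al. [7] obtained a $1-\varepsilon$ fraction of the optimal welfare by time-of-use pricing, with a capacity of order $L_{\max}^6\varepsilon^{-3}\log(1/\varepsilon)$, where $L_{\max}$ is the largest job length. Chawla, Miller and Teng [8] obtained a constant fraction with capacity logarithmic in $L_{\max}$, and asked whether their tradeoff extends to ratio $1+\varepsilon$. The models of [7], [8] have deadlines and no preemption, so our results are not formally comparable with theirs. In our model there is no loss, no dependence on task lengths, and the guarantee covers revenue.

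Comparing a simple rule that has extra resources with an optimal rule follows Bulow and Klemperer [9] and Kalyanasundaram and Pruhs [10]. Mu'alem [11] recently made such a comparison for Bayesian scheduling with strategic machines. Relaxing a mechanism to constraints that hold in expectation is standard; see Alaei [12]. The random tags in Section V and the calculation giving $3/2$ come from the randomized rounding of Schulz and Skutella [13].

Square-root staffing is classical for stationary queues [14] and is a standard approximation for time-varying ones [15]. Universal bounds for stationary first-come-first-served queues were proved in [16], [17], with constants that depend on the service distribution. The proof in [17] uses a leave-one-out coupling on servers, whereas we leave out WDs. Our rule also borrows trunk reservation from loss networks [18], but applies it along the order of task sizes. We know of no earlier per-task guarantee that is uniform over all size distributions and all time-varying arrival patterns.

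## II. System Model

### A. BSs' Service Caching Model

An operator owns finitely many BSs. Each BS caches a set of programs subject to its storage limit, and pays an acquisition cost for each of them. A task can run only where its program is cached. As in [1], the caches are chosen before any WD's type is learned. Profit is the expected total payment minus the acquisition costs.

### B. WDs' Tasks and Private Information

There are $M$ WDs with independent types $\omega_1,\dots,\omega_M$, drawn from commonly known and possibly different priors. Each WD has at most one task. Its type specifies the required program and a delay weight $w_i\ge0$. For each BS $b$ that it can reach, the type also specifies a workload $L_{i,b}>0$, an arrival time $\alpha_{i,b}\ge0$ and a value $v_{i,b}$.

If the task is served at $b$ and its result is delivered at time $C_i$, the WD's utility is
$$v_{i,b}-w_iC_i-\text{payment}.$$
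Local computing has value zero. Each type has a set of reports that it is able to make, including the truthful one, and its task is handled as reported. These sets are arbitrary. For example, a WD may be able to misstate its value or pad its workload, but not to change its program.

We assume that workloads are bounded, all maps are measurable, and all expectations, including those conditional on a report, are finite.

### C. Computation Model at the BSs

Each BS has $k$ cores, and a workload is measured by its running time on one core at speed $1$. At speed $s$, a schedule processes task $i$ at a rate $z_i(t)\in[0,s]$, which is zero before the task arrives. The rates at each BS sum to at most $ks$. Thus preemption and processor sharing are allowed, but a task cannot use more than one core's speed. A task runs at a single BS, and we drop the index $b$ when that BS is clear.

## III. Two-Stage Game Formulation and Main Results

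### A. Centralized Mechanisms

A *mechanism* chooses the caches in Stage I. In Stage II it receives all reports at time zero. It then chooses, possibly at random, the served tasks, their BSs, a schedule at speed $1$, the delivery times and the payments. We require Bayesian incentive compatibility and interim individual rationality.

A mechanism is *steady* if, for every BS and time interval $J$, the tasks that it serves there and that arrive during $J$ have expected total workload at most $k|J|$. This is the finite-horizon form of the load condition for a stationary queue. An instance is *one-shot* if all arrival times are zero.

### B. Posted Menus

In Stage I the operator chooses the caches and posts a menu for each WD. An option consists of a task description, a price, a holding time and a lottery. The lottery either declines the task, or names a BS and a scheduling instruction.

In Stage II each WD selects an option or computes locally, without observing the others. The lotteries are drawn independently, and every task that draws a BS must be served. Its result is delivered after completion and the holding time. Hence admission, routing and payment never depend on the other WDs' choices. The scheduling rules that we construct are online: a BS uses only the priors and the tasks that have already arrived there.

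A posted menu *reproduces* a mechanism if it uses the same caches and has a Bayesian equilibrium in which every type has the same three quantities as in the mechanism:

1. its probability of service at each BS;
2. its expected delivery time when served;
3. its expected payment.

The profit and all interim utilities are then unchanged.

### C. Main Results

**Theorem 1 (general demand).** *Every mechanism is reproduced by a posted menu at speed $\min\{3,\ 1+160/\sqrt k\}$.*

**Theorem 2 (one-shot and steady demand).** *For every $k$, speed $3/2$ suffices for one-shot instances, and speed $2$ suffices for steady mechanisms.*

For $Z$ Poisson with mean $k$, define
$$\gamma_k=\frac1k\sum_{j\ge0}\mathbb E(Z-jk)^+ .$$
We have $\gamma_1=3/2$ and $\gamma_k\ge1+1/(e\sqrt k)$.

**Theorem 3 (necessity).** *In each case below, there is an instance with one BS and one program in which a mechanism earns positive profit, while no equilibrium of any posted menu at speed $s$ does, even with offline scheduling.*

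*(a) $k\ge1$ and $s<\gamma_k$. The instance is one-shot.*

*(b) $k=1$ and $s<2$. The mechanism is steady.*

*Proof.* See Appendices A and B. ∎

The worst-case behavior is thus all or nothing. At the threshold speed a posted menu recovers the whole profit, and below it a posted menu may recover none.

## IV. Analysis of the WDs' Equilibrium in Stage II

Fix a mechanism. For each WD $i$ and report $\omega$, create one option. Its price is the expected payment of that report in the mechanism. Its lottery samples fresh types for all other WDs, runs the mechanism on them and $\omega$, and records what happens to $i$.

If $i$ is served in this run, the record gives a BS, a rate function $z_i(\cdot)\in[0,1]$ with $\int z_i=L_i$, and a completion time $d_i$. We call this record the *plan* of task $i$. Each WD uses its own independent run.

Suppose that all WDs choose the options of their true types. The plans are then independent, and each has the same distribution as the corresponding outcome of the mechanism. Fix a BS and set $z_i=0$ for WDs that are not sent there. Since the mechanism is feasible,
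$$\rho(t):=\sum_i\mathbb E z_i(t)\le k\qquad\text{for all }t. \tag{1}$$
The realized plans may nevertheless conflict. Let $\widehat C_i$ denote the actual completion time of task $i$.

**Lemma 4.1.** *Suppose that an online rule at speed $s$ satisfies $\mathbb E\widehat C_i\le d_i$ for every $i$ and every fixed plan of $i$, when the other WDs choose truthfully. Then the mechanism is reproduced at speed $s$.*

*Proof.* For each option, the expected completion time given service is at most the mechanism's expected delivery time given service. Set the holding time equal to the difference. Against truthful opponents, option $\omega$ now gives exactly the service probabilities, expected delivery time and expected payment of report $\omega$.

Utilities depend only on these quantities. Hence every type receives from every option what it would receive from the corresponding report. Incentive compatibility and individual rationality make truthful choice an equilibrium. ∎

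If the priors and report sets are identical, we may first symmetrize the mechanism, so that all WDs see the same menu. It remains to schedule independent plans that satisfy (1).

## V. Scheduling Each Core Separately

Assign each task to a uniformly random core of its BS. Draw a *tag* $\tau_i$ with density $z_i/L_i$. Since $z_i\le1$ and $z_i$ vanishes after $d_i$,
$$\mathbb E[\tau_i\mid\text{plan}]\le d_i-L_i/2. \tag{2}$$
By (1), each core and each interval $J$ satisfy
$$\sum_h\mathbb E\big[L_h\mathbf 1\{h\text{ is on this core},\ \tau_h\in J\}\big]\le|J|. \tag{3}$$
In particular, ties between tags have probability zero.

**Lemma 5.1.** *Suppose that (3) holds and $s>1$. Release each task at its tag, and always run the unfinished released task with the latest tag. A task with workload $L$ and tag $\tau$ then completes at expected time at most $\tau+L/(s-1)$.*

*Proof.* Let $\tau+S$ be its completion time. Until then the core works only on this task and on tasks with later tags. Therefore
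$$sS=L+\sum_hL_h\mathbf 1\{\tau<\tau_h<\tau+S\},$$
where the sum is over the other tasks on the core.

Let $S^{-h}$ be the value of $S$ when WD $h$ is deleted. It is independent of $h$ and at most $S$. Task $h$ has no effect before $\tau_h$, so the event in the sum equals $\{\tau<\tau_h<\tau+S^{-h}\}$. By (3),
$$s\,\mathbb ES\le L+\int_0^\infty\mathbb P(S>x)\,dx=L+\mathbb ES.$$
The total workload is bounded, so $\mathbb ES$ is finite and the claim follows. ∎

*Proof of the bound $3$ in Theorem 1.* At $s=3$, Lemma 5.1 and (2) give $\mathbb E\widehat C_i\le d_i-L_i/2+L_i/2=d_i$. Apply Lemma 4.1. ∎

*Proof of Theorem 2.* For a steady mechanism, use the arrival time $\alpha_i$ as the tag. Steadiness gives (3). At $s=2$, Lemma 5.1 gives $\mathbb E\widehat C_i\le\alpha_i+L_i\le d_i$.

For a one-shot instance, use the random tags, and let each core run its tasks in increasing tag order without idling. By (3), the expected work ahead of tag $\tau$ is at most $\tau$. Using (2) and $L_i\le d_i$,
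$$\mathbb E\widehat C_i\le\frac{L_i+d_i-L_i/2}{s}\le\frac{3d_i}{2s}.$$
Apply Lemma 4.1 in both cases. ∎

## VI. Pooling the Cores: The Square-Root Rule

The rules above do not improve as $k$ grows. To benefit from many cores, we prove the following theorem, which does not involve incentives.

**Theorem 4 (square-root staffing).** *Let $k\ge1$, and let independent plans satisfy (1). There is a randomized online rule that processes each task at rate at most $1$ and uses total rate at most $\rho(t)+128\sqrt k$ at time $t$. For every $i$ and every fixed plan of $i$, it guarantees*
$$\mathbb E(\widehat C_i-d_i)^+\le\frac{10L_i}{\sqrt k}.$$

For example, if every plan runs its task immediately on arrival, $\rho(t)$ is the usual offered load. Every task then has expected response time at most $(1+10/\sqrt k)L_i$.

There are two obstacles. With $O(\sqrt k)$ spare cores, overload can occur with constant probability, so its cost must fall on few tasks. Also, an overload caused by large tasks can last arbitrarily longer than a small task can afford to wait. Random protection levels address the first obstacle, and processing in order of size addresses the second.

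### A. The Scheduling Rule

Let $m^*$ be the least nonnegative integer with $4^{m^*}\ge\sqrt k$. For $0\le m\le m^*$, define
$$p_m=\min\Big\{1,\frac{4^m}{\sqrt k}\Big\},\qquad \Gamma_m=32\sqrt k\,2^{-m},\qquad B_m=\sum_{n<m}\Gamma_n .$$
Note that $\Gamma_m\ge16$ and $\sum_m\Gamma_m<64\sqrt k$.

Each task independently draws a *level* $m_i$ with $\mathbb P(m_i\le m)=p_m$. It also draws a *key* $\kappa_i=(L_i,U_i)$, where $U_i$ is uniform on $[0,1]$. Keys are ordered lexicographically, and $h$ *precedes* $i$ if $\kappa_h<\kappa_i$. Define the deterministic function
$$a_t(\kappa)=\sum_h\mathbb E\big[z_h(t)\mathbf 1\{\kappa_h<\kappa\}\big].$$
Keys have no atoms. The probability integral transform therefore gives, for every interval $I$,
$$\sum_h\mathbb E\big[z_h(t)\mathbf 1\{a_t(\kappa_h)\in I\}\big]\le|I|. \tag{4}$$

**Main service.** At time $t$, scan the tasks in increasing key order. Give task $i$ the rate
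$$y_i(t)=\min\Big\{z_i(t),\ \Big(a_t(\kappa_i)+B_{m_i}-\sum_{\kappa_h<\kappa_i}y_h(t)\Big)^+\Big\}. \tag{5}$$
The rest of its planned rate, $o_i(t)=z_i(t)-y_i(t)$, is *shed* into its backlog.

**Recovery service.** Level $m$ has a separate pool of capacity $\Gamma_m$. Scan the tasks of that level in increasing key order. Offer task $i$ the smaller of $1-y_i(t)$ and the pool capacity left by preceding tasks. It takes the whole offer when its backlog is positive, and at most $o_i(t)$ when its backlog is zero. Formally, the backlog is the integral of the shed rate minus the offer, reflected at zero.

Main service uses at most $\rho(t)+64\sqrt k$, and the pools use at most $64\sqrt k$. No task runs faster than $1$. The rule is online, and no task is affected by tasks with larger keys. In the arguments below, deleting a WD leaves the function $a_t$ unchanged.

### B. The Amount of Shed Work

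**Lemma 6.1.** *Fix the plan, key and level $m$ of task $i$. Then $\mathbb P(o_i(t)>0)\le2^{-9m}$ for every $t$. This remains true if other WDs are deleted.*

*Proof.* Assume $m\ge1$, and put $p=p_{m-1}=4^{m-1}/\sqrt k<1$. Fix $t$ and write $u_h=a_t(\kappa_h)$.

Consider an auxiliary buffer $V(u)$, indexed by $u\ge0$. It starts empty and drains at unit rate. It receives an amount $z_h(t)$ at position $u_h$ from each task $h\ne i$ of level at least $m$.

Compare it with
$$X(u)=\sum_{h\text{ precedes }i,\ u_h\le u}y_h(t)-u .$$
Between jumps, $X$ decreases at unit rate. By (5), a task of level below $m$ never lifts $X$ above $B_{m-1}$. Any other task raises it by at most $z_h(t)$. Hence $X\le B_{m-1}+V$. If $o_i(t)>0$, then $X(u_i)>B_m-1$, and so
$$V(u_i)>\Gamma_{m-1}-1\ge\Gamma_{m-1}/2. \tag{6}$$

Let $\lambda=p/2$ and $\psi(x)=e^{\lambda x}-\lambda x$. For $x\ge0$ and $0\le z\le1$,
$$\psi(x+z)-\psi(x)\le z\,g(x),\qquad g(x)=(e^\lambda-1)e^{\lambda x}-\lambda .$$
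The function $g$ is nonnegative and increasing.

Just before position $u_h$, the buffer agrees with the buffer obtained by deleting $h$. The latter is independent of $h$ and is everywhere at most $V$. Levels are independent of plans and keys. By (4), the expected sum of the jumps of $\psi(V)$ in an interval $I$ is therefore at most $(1-p)\int_I\mathbb Eg(V(u))\,du$.

Between jumps, $\psi(V)$ decreases at rate $\lambda(e^{\lambda V}-1)$. This formula also holds when $V=0$. Moreover,
$$(1-p)(e^\lambda-1)\le(1-\lambda)^2\frac{\lambda}{1-\lambda}=\lambda\Big(1-\frac p2\Big).$$
Thus the continuous function $f(u)=\mathbb E\psi(V(u))$ satisfies, for $u<u'$,
$$f(u')-f(u)\le\lambda p\int_u^{u'}\Big(1-\tfrac12\mathbb Ee^{\lambda V(r)}\Big)dr\le\lambda p\int_u^{u'}\Big(1-\tfrac12f(r)\Big)dr .$$
Since $f(0)=1$, it follows that $f\le2$.

As $\psi(x)\ge e^{\lambda x}/2$, we obtain $\mathbb Ee^{\lambda V(u)}\le4$. By Markov's inequality, event (6) has probability at most
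$$4e^{-p\Gamma_{m-1}/4}=4e^{-4\cdot2^m}\le2^{-9m}.$$
Deleting WDs preserves (4), so the same proof applies after deletion. ∎

From now on, fix task $i$ with workload $L$, planned completion time $d$, a given key and level $m$. Write $\Gamma=\Gamma_m$. Call the level-$m$ tasks that precede $i$ its *competitors*. Each has workload at most $L$. Let $H(J)$ be the total work that competitors shed during an interval $J$, and let $W(x)=[d-x,d+x]$.

**Lemma 6.2.** *For every interval $J$ and every $x>0$,*
$$\mathbb EH(J)\le\frac{2^{-6m}\Gamma|J|}{32},\qquad \mathbb P\Big(H(W(x))>\frac{\Gamma x}8\Big)\le\exp\Big(-\frac{x}{2\cdot4^mL}\Big).$$

*Proof.* Deleting $i$ does not affect its competitors. A task has level $m$ with probability at most $4^m/\sqrt k$. By (1) and Lemma 6.1, the competitors' expected shed rate is at most
$$k\cdot\frac{4^m}{\sqrt k}\cdot2^{-9m}=\frac{2^{-6m}\Gamma}{32}.$$
This proves the first bound.

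For the second, compare the scans (5) with and without a task $h$. Just after $h$, their cumulative main rates differ by $y_h$. Each later main rate is a nonincreasing, $1$-Lipschitz function of the cumulative rate. The difference therefore stays nonnegative, and it decreases by exactly the additional amounts that later tasks shed. These amounts total at most $y_h$, while $h$ itself sheds $z_h-y_h$.

Writing $H=H(W(x))$, and $H^{-h}$ for its value without $h$, we conclude that
$$0\le H-H^{-h}\le\xi_h:=\mathbf 1\{\kappa_h<\kappa_i\}\int_{W(x)}z_h(t)\,dt\le L .$$

Reveal the other WDs one at a time, with filtration $(\mathcal F_h)$, and put $Y_h=\mathbb E[H-H^{-h}\mid\mathcal F_h]\in[0,\xi_h]$. Since $H^{-h}$ does not depend on WD $h$, the increments of the Doob martingale of $H$ are $Y_h-\mathbb E[Y_h\mid\mathcal F_{h-1}]$. They are at most $L$. By (1), their conditional variances sum to at most $L\sum_h\mathbb E\xi_h\le2kLx$.

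Freedman's inequality [19] states that a martingale with increments at most $L$ and total conditional variance at most $\sigma^2$ exceeds its mean by $\delta$ with probability at most $\exp(-\delta^2/(2\sigma^2+2L\delta/3))$. Take $\delta=\Gamma x/16$, which is at least $\mathbb EH$. Then $\delta^2=4k\,4^{-m}x^2$, and the denominator is at most $16kLx/3$. This gives the second bound. ∎

### C. From Shed Work to Lateness

Let $x_n=12\cdot8^m2^nL$ for $n\ge0$. Call $n$ *bad* if $H(W(x_n))>\Gamma x_n/8$. Lemma 6.2 gives
$$\mathbb P(n\text{ is bad})\le e^{-6\cdot2^{m+n}}. \tag{7}$$
Let $R$ be the smallest $x_n$ such that no index $n'\ge n$ is bad. It exists because the total workload is finite. Rounding lengths up to the next $x_n$ shows that
$$H(J)\le\frac\Gamma4\max\{|J|,R\}\qquad\text{for every interval }J\ni d. \tag{8}$$
Let $\ell\le L$ be the total work shed by task $i$ itself.

**Lemma 6.3.** *In every realization,*
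$$(\widehat C_i-d)^+\le\ell+\frac2\Gamma H(W(2R)).$$

*Proof.* Call a time *congested* if the competitors use more than $\Gamma-1$ of the pool, and *free* otherwise. Negative times are free. At a congested time the competitors use at least $\Gamma/2$, so the total congested time is finite. At a free time, task $i$ and every competitor run at total rate $1$ whenever their backlogs are positive.

For $j\ge1$, choose an interval $I_j\ni d$ containing exactly $jL$ units of free time on each side of $d$. Let $S_j$ be its congested time, so that $|I_j|=2jL+S_j$.

Between the left endpoints of $I_{j+1}$ and $I_j$ there are $L$ units of free time. Each competitor has zero backlog at some moment of this period. Otherwise it would receive at least its entire workload and still have a positive backlog. Hence all recovery service that competitors receive in $I_j$ is for work shed in $I_{j+1}$. Consequently,
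$$S_j\le\frac2\Gamma H(I_{j+1}). \tag{9}$$

Combining (8) and (9) gives
$$S_j\le\tfrac12\big(R+2(j+1)L+S_{j+1}\big).$$
The sequence $(S_j)$ is bounded, so iteration yields
$$S_2\le\sum_{n\ge0}2^{-n}\Big(\frac R2+(n+3)L\Big)=R+8L .$$
Thus $|I_2|\le R+12L\le2R$, and $I_2\subseteq W(2R)$.

At time $d$, the unfinished work of task $i$ is its backlog, which is at most $\ell\le L$. It is processed at rate $1$ at all later free times until completion. The task therefore finishes within $I_1$, with lateness at most $\ell+S_1$. Apply (9) with $j=1$. ∎

*Proof of Theorem 4.* We bound the expectation in Lemma 6.3 in three parts.

First, Lemma 6.1 gives $\mathbb E\ell\le2^{-9m}L\le8^{-m}L$.

Second, the event $R=x_0$ contributes at most
$$\frac2\Gamma\,\mathbb EH(W(2x_0))\le\frac{2^{-6m}x_0}{4}=3\cdot8^{-m}L$$
to the remaining term, by Lemma 6.2.

Third, if $R=x_{n+1}$, then $n$ is bad and $n+2$ is not. In this case $(2/\Gamma)H(W(2R))\le R/2=x_n$. Using (7) and $2^{m+n}\ge1+m+n$, these events contribute at most
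$$\sum_{n\ge0}x_ne^{-6\cdot2^{m+n}}\le8^{-m}L\cdot12e^{-6}(64e^{-6})^m\sum_{n\ge0}(2e^{-6})^n\le8^{-m}L .$$

The expected lateness at level $m$ is thus at most $5\cdot8^{-m}L$. Averaging over the key and the level gives
$$\mathbb E(\widehat C_i-d)^+\le\sum_{m\ge0}\frac{4^m}{\sqrt k}\cdot5\cdot8^{-m}L=\frac{10L}{\sqrt k}. \qquad ∎$$

### D. Removing the Lateness

*Proof of Theorem 1.* Let $\beta=1+10/\sqrt k$. Truncate every plan after its first $L_i/\beta$ units of work. The truncated plans are independent and satisfy (1). Since planned rates are at most $1$, they end by time $d_i-(L_i-L_i/\beta)$.

Apply Theorem 4 to the truncated plans, and multiply all resulting rates by $\beta$. Each task then receives its full workload, and
$$\mathbb E\widehat C_i\le d_i-\Big(L_i-\frac{L_i}\beta\Big)+(\beta-1)\frac{L_i}\beta=d_i .$$
Individual rates are at most $\beta$, and the total rate is at most $\beta(k+128\sqrt k)$. By Lemma 4.1, speed $(1+10/\sqrt k)(1+128/\sqrt k)$ suffices.

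If $\sqrt k\ge80$, this speed is at most $1+160/\sqrt k$. If $\sqrt k<80$, the minimum in Theorem 1 equals $3$, which was proved in Section V. ∎

## VII. Per-Program Pricing for a Single BS

We now consider the model of [1], with the CPU frequency normalized to $1$. There is one single-core BS, and the instance is one-shot. Each WD needs program $j$ with probability $q_j$ and cannot misreport it. Program $j$ has workload $L_j$.

The WD's gain from offloading is $L_j\theta$ minus its time at the BS and its payment. The valuation $\theta$ is independent of the program and has distribution $F$, with finite mean and a positive density $F'$ on an interval. We assume regularity, meaning that $\varphi(\theta)=\theta-(1-F(\theta))/F'(\theta)$ is increasing.

In this model no lotteries over admission and no holding times are needed. Rank the programs by increasing workload. The *shortest-first* rule follows this ranking and orders the tasks of each program at random.

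**Theorem 5.** *For every mechanism in this model, there are per-cycle prices $\pi_j$, one for each program, with the following property. With the same cache and shortest-first scheduling at speed $3/2$, the offloading game has a unique symmetric equilibrium, and its profit is at least that of the mechanism. For symmetric equilibria, $3/2$ cannot be reduced.*

*Proof.* Let $\chi_j(\theta)$ be the mechanism's service probability for type $(j,\theta)$, averaged over WDs. Myerson's payment identity [20], applied to payment plus delay cost, bounds its revenue by
$$M\sum_jq_jL_j\,\mathbb E[\chi_j(\theta)\varphi(\theta)]-\mathbb E[\text{total delivery time}]. \tag{10}$$

Put $\eta_j=\min\{\mathbb E\chi_j,\ \mathbb P(\varphi(\theta)>0)\}$. Programs with $\eta_j=0$ are not sold. For the others, choose $\vartheta_j$ in the support of $F$ with $1-F(\vartheta_j)=\eta_j$. Regularity gives
$$\mathbb E[\chi_j\varphi]\le\mathbb E[\varphi\mathbf 1\{\theta\ge\vartheta_j\}]=\vartheta_j\eta_j .$$

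For a set of tasks, let $n(u)$ count those with workload greater than $u$. Shortest-first minimizes the total completion time, and at speed $1$ that total is $\int_0^\infty n(u)(n(u)+1)/2\,du$.

Let $\nu(u)=M\sum_{j:L_j>u}q_j\eta_j$. Under the mechanism, $\mathbb En(u)\ge\nu(u)$. By integrality and Jensen's inequality, the expected integrand is at least $\max\{\nu,\nu(\nu+1)/2\}$. Under the thresholds $\vartheta_j$, the count $n(u)$ is binomial with mean $\nu(u)$. The expected integrand is then at most
$$\nu+\frac{\nu^2}2\le\frac32\max\Big\{\nu,\frac{\nu(\nu+1)}2\Big\}.$$
Thus, at speed $3/2$, the thresholds cause no more expected total delay than the mechanism does.

Let $D_j$ be the resulting expected completion time of an offloaded task of program $j$, and set $\pi_j=\vartheta_j-D_j/L_j$. The thresholds form an equilibrium. Its revenue is $M\sum_jq_j\eta_j(L_j\vartheta_j-D_j)$, which is at least (10).

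In any symmetric equilibrium, program $j$ has threshold $\pi_j+D_j/L_j$. The delay $D_j$ depends only on the offloading probabilities of $j$ and of earlier programs, and it is nondecreasing in that of $j$. Induction along the ranking gives uniqueness.

For tightness, fix $1\le s<3/2$. Take one program with $L=1$, and let $\theta$ be uniform on $[2/s,\,2/s+\varepsilon]$. Serving a single WD earns $2/s-1$. In a symmetric equilibrium the number of offloaders is binomial, say with mean $\lambda$. Revenue is at most welfare, which is at most
$$\lambda\Big(\frac2s+\varepsilon\Big)-\frac1s\Big(\lambda+\frac{(1-1/M)\lambda^2}2\Big).$$
As $M\to\infty$ and $\varepsilon\to0$, the maximum over $\lambda$ tends to $1/(2s)$, which is less than $2/s-1$. ∎

The scheduling rule is essential. Under the fixed equal division in [1], a task of workload $L$ takes time $nL/s$ when $n$ tasks are offloaded.

**Proposition 7.1.** *There are instances with two programs and arbitrarily large workload ratio $\Lambda$ in which prices with fixed equal division need speed at least $\frac25\sqrt\Lambda$ to match the optimal mechanism.*

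*Proof.* See Appendix C. ∎

## VIII. Conclusions

For WDs with independent types and linear delay costs, central admission control, central routing and knowledge of future arrivals are together worth a speed factor of $1+\Theta(1/\sqrt k)$ on preemptive $k$-core servers. With this factor, the two-stage posted format of [1], extended to menus and combined with a suitable scheduling rule, reproduces every mechanism and keeps its caching decisions. The exact single-core threshold for unrestricted mechanisms remains open within $[2,3]$, as does the sharp constant in the square-root law.

## Appendix A: Proof of Theorem 3(a)

A faster server can imitate a slower one, so assume $1\le s<\gamma_k$. Let $G(x)=\sum_{j\ge0}(x-jk)^+$, and let $D(\lambda)$ be the mean of $G$ under the Poisson distribution with mean $\lambda$. Both functions are convex, $D(0)=0$, and $D(k)=k\gamma_k$.

For $k=1$ we have $G(n)=n(n+1)/2$, so $\gamma_1=3/2$. In general, the terms $j=0,1$ and Stirling's bound give
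$$\gamma_k\ge1+\frac{e^{-k}k^k}{k!}\ge1+\frac1{e\sqrt k}.$$

*The instance.* Set $v=D'(k)/s\ge\gamma_k/s>1$. All tasks have workload $1$, arrival time $0$ and delay weight $1$. Each WD has value $v$ with probability $M^{-1/2}$, and value $0$ otherwise. A mechanism can serve up to $k$ WDs that report $v$, immediately and at price $v-1$. Its revenue tends to $k(v-1)$ as $M\to\infty$.

*A bound on delay.* Any $K$ unit tasks have total completion time at least $G(K)/s$. Indeed, the first $n$ tasks to finish are processed at total rate at most $s\min\{k,\text{number of them unfinished}\}$. Integrating, the $k$ largest of their completion times (all of them, if $n<k$) sum to at least $n/s$. Add these inequalities for $n=K,K-k,K-2k,\dots$.

*Posted menus.* In any equilibrium, the number $K$ of served WDs with value $v$ is a sum of independent Bernoulli variables, each with mean at most $M^{-1/2}$. WDs can opt out, so revenue is at most welfare, and hence at most
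$$v\,\mathbb EK-\mathbb EG(K)/s .$$
By Jensen's inequality and the superlinear growth of $G$, this is negative once $\mathbb EK$ exceeds a constant independent of $M$.

Le Cam's inequality [21] bounds the total variation distance from $K$ to the Poisson law of the same mean by the sum of the squared Bernoulli means. For bounded $\mathbb EK$, this is $O(M^{-1/2})$. Truncating $G$ then shows that $\liminf\mathbb EG(K)\ge D(\lambda)$ whenever $\mathbb EK\to\lambda$. The limiting revenue of posted menus is therefore at most
$$\max_{\lambda\ge0}\Big(v\lambda-\frac{D(\lambda)}s\Big)=kv-\frac{k\gamma_k}s<k(v-1).$$

Take $M$ large, and place the acquisition cost strictly between the mechanism's revenue and the supremum of posted revenues. The mechanism then has positive profit, and no posted menu does. ∎

## Appendix B: Proof of Theorem 3(b)

Assume $1\le s<2$. Put $\delta=(2-s)/3$ and $\varepsilon=\delta/4$. Divide $[0,3]$ into slots of a small length $\ell\le\delta/8$. No type can imitate another. The *net value* of a task is its value minus its delay cost.

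- With probability $\varepsilon$, one WD has a *large* task. It has workload $1$, an arrival time $\alpha$ uniform on $[0,1]$, and net value $1+\varepsilon-(C-\alpha)$.
- For each slot, one WD has a *small* task. It has workload $(1-\varepsilon)\ell$, an arrival time $\alpha'$ uniform in that slot, and net value $\varepsilon\ell/2-\sqrt\ell\,(C-\alpha')$.

The expected arriving workload per unit time is at most $1$, so every mechanism is steady.

Consider the mechanism that runs the large task immediately. It runs each small task in the slot after its arrival, and rejects it if that slot meets the large task's execution. It charges each served WD its net value. As $\ell\to0$, its revenue tends to
$$\frac{3\varepsilon}2+\varepsilon\Big(\varepsilon-\frac\varepsilon2\Big)=\frac{3\varepsilon}2+\frac{\varepsilon^2}2 .$$

Now fix an equilibrium of a posted menu. Let $\Delta$ be $\ell$ times the number of unserved small tasks. It is independent of whether the large task exists.

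The large task has net value at most $\varepsilon$. This value is positive only if the task finishes by time $t^*=\alpha+1+\varepsilon$. In that event, comparing arrivals with capacity on $[\alpha,t^*]$ shows that the unfinished small work at $t^*$ is at least
$$1+(1-\varepsilon)(1+\varepsilon-2\ell)-\Delta-s(1+\varepsilon)\ge3\delta-3\varepsilon-2\ell-\Delta\ge2\delta-\Delta .$$

If $\Delta\le\delta$, at least $\delta/2$ of this work remains for a further time $\delta/4$. At least $\delta/(2\ell)$ small tasks then wait that long, at a total cost of at least $\delta^2/(8\sqrt\ell)$. For small $\ell$, this exceeds $\varepsilon$.

Thus the large task's net value exceeds the small tasks' delay cost only if $\Delta>\delta$. Expected welfare, and hence revenue, is at most
$$\frac\varepsilon2(3-\mathbb E\Delta)+\varepsilon^2\,\mathbb P(\Delta>\delta)\le\frac{3\varepsilon}2-\Big(\frac\varepsilon2-\frac{\varepsilon^2}\delta\Big)\mathbb E\Delta\le\frac{3\varepsilon}2 .$$
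An acquisition cost of $3\varepsilon/2+\varepsilon^2/4$ completes the proof. ∎

## Appendix C: Proof of Proposition 7.1

Let $M\ge3$. The two programs have workloads $1$ and $\Lambda=M^2$, and popularities $1-1/M$ and $1/M$. Both fit in the cache at no cost. Let $\theta$ be uniform on $[T,T+1]$, where $T=M^4+2$. Then $\varphi\ge T-1$ and $\mathbb E\varphi=T$. Write $Q\ge M^2$ for the expected total workload of all WDs.

Under fixed equal division at speed $s\ge1$, the total delay is at most $M^4<T-1$. Serving every WD therefore maximizes virtual value minus delay in each realization. By the bound (10), equilibrium revenue is at most $TQ-MQ/s$.

A mechanism can instead serve all tasks shortest-first and charge task $i$ the amount $L_iT-C_i$. By the integral formula in Section VII, its expected total delay is at most
$$\frac{M(M+1)}2+\frac32\Lambda\le\frac52M^2 .$$
Its revenue is thus at least $TQ-\frac52M^2$. Matching it requires $M^3/s\le\frac52M^2$, that is, $s\ge\frac25\sqrt\Lambda$. ∎
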